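# On the Number of Retrieved Demonstrations Needed for Concept-Based In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In-context learning (ICL) is often combined with retrieval, where the demonstrations for each query are chosen from a large pool. This paper determines how many demonstrations retrieval is guaranteed to save in the concept-based ICL (CB-ICL) model. Consider $K$-dimensional embeddings, $M$ deterministic labels, and a pool of size $N$ with $K\ll N\le K^{O(1)}$. For predictors linear in the labels, including CB-ICL, the worst-case number of demonstrations needed for a small constant risk lies between $\frac12-o(1)$ and $1+o(1)$ times

$$(M-1)K\,\frac{\log\log(N/K)}{\log(N/K)}.$$

Without retrieval, order $K$ is necessary. The upper bound holds for every embedding and every input distribution. In noiseless in-context linear regression, the same law holds for arbitrary adaptive and nonlinear algorithms. With label noise of constant size, the saving for linear predictors drops to a constant factor. The main tool is a new geometric theorem: among any $N\gg d$ unit vectors in $\mathbb R^d$, almost every one is close to the span of $o(d)$ others.

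## 1 Introduction

Large language models (LLMs) can answer a query from a few labeled demonstrations placed in the prompt (Brown et al., 2020). Accuracy depends on which demonstrations are used, and it is common to retrieve them separately for each query (Liu et al., 2022). Pools are cheap to store and prompts are expensive to process. It is therefore important to know how much prompt length a large pool can replace.

Tang, Peng and Huang (2025) proposed CB-ICL, a model in which this question can be posed exactly. The label distribution is linear in a fixed $K$-dimensional embedding, and its coefficient vector, the *concept*, is estimated from the prompt by least squares. Their risk bound for a complete embedding has two terms. One is a variance, which vanishes for deterministic labels. The other is an *insufficiency penalty*, caused by the part of the query embedding outside the span of the demonstrations. For deterministic labels this penalty is the whole risk. Their experiments show gains from retrieval, but their analysis leaves open how small retrieval can make the penalty when the prompt is much shorter than $K$.

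In this paper, we answer this question in the worst case over embeddings and input distributions. The contributions are as follows.

- We prove that almost every member of a large family of vectors has a sparse approximation by the other members, with controlled weights. No randomness, incoherence or smoothness is assumed.
- We deduce that retrieval shortens the prompt by a factor of order $\log(N/K)/\log\log(N/K)$ for every deterministic task with a fixed label set.
- We construct embeddings on which the resulting prompt length is optimal within a factor $2+o(1)$. In particular, the iterated logarithm is necessary. For linear regression, the lower bound applies to every algorithm.
- We show that constant label noise removes the unbounded saving. For deterministic labels, an unbounded saving remains however large the label set is.

## 2 Related Works

### 2.1 In-Context Learning and Demonstration Selection

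Linear regression with a Gaussian task vector is a standard model of ICL, and trained transformers behave like least squares on it (Garg et al., 2022). Selection rules for linear and kernel models have been derived from experimental design (Mukherjee et al., 2024; Hübotter et al., 2024; Singh et al., 2025). Their guarantees are expressed through design quantities, or relative to the best subset of the pool. Our question is how good that best subset must be.

Li, Chaudhary and Bhaskara (2026) formulate selection as sparse reconstruction of the query embedding and test it empirically. Theorem 4.1 gives a prompt length at which such a reconstruction exists for most queries. Li and Long (2026) analyze top-$k$ retrieval from a Gaussian pool, whereas our upper bounds cover all input distributions.

### 2.2 Sparse Approximation and Superimposed Codes

For a dictionary designed to represent every signal, the sparsity needed for squared error $\epsilon$ is about $K\log(1/\epsilon)/(2\log(N/K))$ (Mulayoff & Michaeli, 2019). A demonstration pool cannot be designed in this way.

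The closest results for arbitrary families concern Euclidean superimposed codes (Füredi & Ruszinkó, 1999; Dai & Milenkovic, 2009). Their sphere-packing argument gives a constant-error approximation by $n$ other vectors once $n\log(N/n)\gtrsim K\log n$. For pools of polynomial size, this still requires $n=\Omega(K)$. We replace $\log n$ by $\log\log(N/n)$. We know of no earlier $o(K)$ bound for arbitrary pools of polynomial size.

Our proofs borrow several established ideas. Gaussian channel capacity is a standard source of sparse recovery lower bounds (e.g., Price & Woodruff, 2011). The new step here is to build a decoder solely from the failure of sparse approximation. Our hard instance combines character-sum codes with small-ball estimates, in the manner of Rudelson and Vershynin (2008), and with the ghost-sample argument of Vapnik and Chervonenkis (1971).

## 3 Model Formulation

**Pool and Query Assumptions.** The query $x_0$ and the pool $x_1,\dots,x_N$ are exchangeable random elements of a countable set $\mathcal X$ of texts, with joint law $P$. This includes i.i.d. sampling. Given the inputs, the labels $y_i\in[M]=\{1,\dots,M\}$ are independent, with distributions $p(x_i)\in\mathbb R^M$. We write $e_y$ for a standard basis vector and $\|w\|_0$ for the number of nonzero entries of $w$. Logarithms are natural.

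**Semantic Embeddings.** The embedding is a matrix $f(x)=[f(x,1),\dots,f(x,M)]\in\mathbb R^{K\times M}$. We assume that it is *complete* in the sense of Tang et al.:
$$p(x)=f(x)^\top\alpha\qquad\text{for an unknown concept }\alpha\in\mathbb R^K.$$
A concept is *admissible at noise level* $\sigma\in[0,1]$ if every $p(x)$ is a probability vector with $1-\|p(x)\|^2\le\sigma^2$. Deterministic labels correspond to $\sigma=0$.

Tang et al. also normalize the embedding: $f_K=1/\sqrt M$, and the other coordinates satisfy $\sum_yf_k(x,y)=0$ and $\sum_yf_k(x,y)^2=1$. Our upper bounds do not need this, and the hard instances for Theorems 4.3 and 4.6 satisfy it.

**Retrieval Rules and Label Predictors.** A *linear rule with $n$ demonstrations* sees the inputs and their embeddings. It chooses, possibly at random, a set $S\subseteq[N]$ with $|S|\le n$, a vector $b$, and $M\times M$ matrices $\mathbf L_j$. It then reads the labels in $S$ and outputs
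$$\hat p=b+\sum_{j\in S}\mathbf L_je_{y_j}.$$
With $f_S=[f(x_j)]_{j\in S}$, the CB-ICL predictor is
$$\hat p=f(x_0)^\top(f_Sf_S^\top)^\dagger\sum_{j\in S}f(x_j)e_{y_j}.\tag{1}$$
It is a linear rule for any selection method that does not look at the labels. So are ridge regression and attention with label-independent weights.

**Minimax Excess Risk.** Define
$$\mathcal R_\sigma(n,N)=\sup_{f,P}\ \inf_{\text{linear rules}}\ \sup_{\alpha\text{ admissible}}\mathbb E\|\hat p-p(x_0)\|^2,$$
and let $n_\sigma^*(\epsilon)$ be the least $n$ with $\mathcal R_\sigma(n,N)\le\epsilon$. For $0<\epsilon<1$, put
$$\ell=\log(N/K),\qquad\omega=\log(\ell/\epsilon).$$
Asymptotic statements refer to the following regime, where $\kappa$ is any fixed constant:
$$K\to\infty,\qquad N/K\to\infty,\qquad N\le K^\kappa,\qquad\log(1/\epsilon)=o(\ell).\tag{2}$$
The ratio $N/K$ may grow arbitrarily slowly. Note that $\omega\to\infty$, $\omega=o(\ell)$ and $\ell=O(\log K)$.

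## 4 Theoretical Analyses of Retrieval

### 4.1 Sufficient Demonstrations in an Arbitrary Pool

We begin with the geometric result.

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $1\le h\le d$ and $B\ge2$ be integers, let $0<\eta\le1$, and let $(z_i)$ be a finite family in the Euclidean unit ball of $\mathbb R^d$. For all but at most $hB-1$ indices $i$, there is a vector $w$ with $w_i=0$ such that*
$$\|w\|_0\le(2+\eta)h,\qquad\|w\|^2\le\frac{C\log B}{\eta^4},\qquad\Big\|z_i-\sum_jw_jz_j\Big\|^2\le\frac{C\log B}{\eta^4}\,B^{-2h/d}.$$

*Proof.* See Appendix A.1.

The proof considers the cost of sparsely approximating a point without using $z_i$. If $z_i$ has no sparse approximation, this cost increases in the direction $z_i$. The cost is also concentrated on random sums of the other vectors. It therefore detects a multiple of $z_i$ of size about $\sqrt{\log B/h}$, even in Gaussian noise. Having $hB$ such detectors would allow communication above channel capacity.

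**Theorem 4.2.** *Let $d=(M-1)K$, and let $h,B,\eta$ be as in Theorem 4.1. If $n\ge(2+\eta)h$, then*
$$\mathcal R_\sigma(n,N)\le\frac{C\log B}{\eta^4}\Big(B^{-2h/d}+\sigma^2\Big)+\frac{hB}{N}.$$
*The rule attaining this bound does not need to know $P$.*

*Proof.* See Appendix A.2.

This bound has several consequences for deterministic labels.

- **Pool size.** Take $3\le n\le d$, $h=\lfloor n/3\rfloor$, $N\ge4h$ and $B=\lfloor\sqrt{N/h}\rfloor$. The risk is $O\big((N/h)^{-h/d}\log(N/h)\big)$, with no dependence on the norm of the concept or the conditioning of the embedding.
- **Label errors.** A wrong $\arg\max_y\hat p_y$ forces a squared loss of at least $1/2$ (Tang et al., Lemma 4.5). The error probability is thus at most twice the risk.
- **Selection score.** For any prior on concepts with finite second moment, CB-ICL itself attains the bound on average, after a linear change of the embedding. It should select the set whose span is closest to the query embedding (Appendix B).

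The dependence of the prompt on the query is essential. An embedding of dimension $K$ can express all binary labelings of $K/2$ equally likely inputs. On this task, any $K/4$ demonstrations chosen before the query leave a worst-case risk of at least $1/4$.

### 4.2 The Optimal Number of Demonstrations

The main result shows that Theorem 4.2 cannot be substantially improved.

**Theorem 4.3.** *Fix $M\ge2$ and $\epsilon_0<1/M$. In the regime (2), suppose that $\epsilon\le\epsilon_0$ and $\sigma^2=o(\epsilon/\ell)$, which includes $\sigma=0$. Then*
$$\Big(\frac12-o(1)\Big)\frac{(M-1)K\omega}{\ell}\ \le\ n_\sigma^*(\epsilon)\ \le\ (1+o(1))\,\frac{(M-1)K\omega}{\ell}.$$
*The lower bound holds with i.i.d. inputs, a normalized embedding and deterministic labels.*

*Proof.* See Appendices A.3 and A.4.

Here $\omega=\log\log(N/K)+\log(1/\epsilon)$. For binary labels, the theorem covers every constant risk below the value $1/2$ attained by the uniform prediction.

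The hard embedding has two blocks of coordinates. In the first block, inputs are more nearly orthogonal than in a random pool, which forces any useful rule to use weights of norm about $\sqrt{K/n}$. The second block is random, and these large weights must nearly cancel on it. The cancellation costs order $K\log(K/n)$ nats, while choosing the prompt supplies only about $n\ell$. Balancing the two gives the iterated logarithm.

Thus completeness, deterministic labels and optimal retrieval do not by themselves explain the success of CB-ICL with very short prompts. With a polynomial pool, some tasks still need $K^{1-o(1)}$ demonstrations.

### 4.3 Arbitrary Predictors in Linear Regression

In noiseless in-context linear regression, the inputs lie in the unit ball of $\mathbb R^K$ and the labels are $y_i=\langle\alpha,x_i\rangle$. The task $\alpha\sim\mathcal N(0,I_K)$ is independent of the inputs. An algorithm sees all inputs, reveals at most $n$ pool labels adaptively, and outputs any estimate $\hat y$. Let $n^*_{\rm reg}(\epsilon)$ be the least $n$ for which $\mathbb E(\hat y-y_0)^2\le\epsilon$ is attainable under every i.i.d. input law.

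**Theorem 4.4.** *Fix $\epsilon_0<1$. In the regime (2) with $\epsilon\le\epsilon_0$,*
$$\Big(\frac12-o(1)\Big)\frac{K\omega}{\ell}\le n^*_{\rm reg}(\epsilon)\le(1+o(1))\frac{K\omega}{\ell}.$$

**Corollary 4.5.** *Fix $0<\delta<1$. Let $\nu(d,n)$ be the largest number of unit vectors in $\mathbb R^d$ such that each has distance greater than $\delta$ from the span of any $n$ others. If $k=d/n\to\infty$ and $k\log k=O(\log d)$, then*
$$d\,k^{(1/2-o(1))k}\le\nu(d,n)\le d\,k^{(1+o(1))k}.$$

*Proof.* See Appendix A.5 for both statements.

In this range, sphere packing gives only $\nu(d,n)\le d^{(1+o(1))k}$.

### 4.4 Noisy Labels and Large Label Sets

A low noise level is necessary for the saving.

**Theorem 4.6.** *Fix $M\ge2$ and $\kappa$. There is $c>0$ such that, for all large $K$, all $1\le n\le N\le K^\kappa$ and all $\sigma\in[0,1]$,*
$$\mathcal R_\sigma(n,N)\ge c\min\{1,\sigma^2K/n\}.$$

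*Proof.* See Appendix A.6.

Retrieval from a polynomial pool therefore cannot improve the worst-case order $K/n$ of the variance term of Tang et al. Its guaranteed benefit lies in the insufficiency penalty.

Theorem 4.2 deteriorates as $M$ grows. The next bound holds even when the label set is a whole vocabulary.

**Theorem 4.7.** *Fix $\epsilon\in(0,1)$. In the regime (2), uniformly over all $M\ge2$,*
$$n_0^*(\epsilon)=O\Big(K\sqrt{(\log\ell)/\ell}\Big).$$

*Proof.* See Appendix A.7.

## 5 Conclusion

We have determined, within a factor $2+o(1)$, the worst-case number of retrieved demonstrations needed by linear rules for deterministic CB-ICL tasks, and by arbitrary algorithms for noiseless linear regression. The results are theoretical and assume a complete embedding. Several questions remain open:

- We do not close the factor 2, and we do not claim that Theorem 4.7 is optimal.
- The lower bounds require a pool of polynomial size, although Theorems 4.1 and 4.2 do not.
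- For categorical labels, the lower bounds cover linear rules only. Nonlinear rules may do better.
- We do not know whether the prompts can be found in polynomial time.

## References

- V. Bentkus. A Lyapunov-type bound in $\mathbb R^d$. *Theory Probab. Appl.* 49, 2005.
- T. Brown et al. Language models are few-shot learners. *NeurIPS*, 2020.
- W. Dai and O. Milenkovic. Weighted superimposed codes and constrained integer compressed sensing. *IEEE Trans. Inf. Theory* 55, 2009.
- K. Fan. Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 1953.
- Z. Füredi and M. Ruszinkó. An improved upper bound of the rate of Euclidean superimposed codes. *IEEE Trans. Inf. Theory* 45, 1999.
- S. Garg, D. Tsipras, P. Liang and G. Valiant. What can transformers learn in-context? *NeurIPS*, 2022.
- J. Hübotter et al. Transductive active learning: Theory and applications. arXiv:2402.15898, 2024.
- M. Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
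- C.-J. Li, S. Chaudhary and A. Bhaskara. Revisiting what makes a good context subset: A sparse latent basis perspective. arXiv:2611.19220, 2026.
- X. Li and J. Long. The price of choosing examples: Context overfitting in adaptive in-context learning. arXiv:2611.21251, 2026.
- R. Lidl and H. Niederreiter. *Finite Fields*. Cambridge University Press, 1997.
- J. Liu et al. What makes good in-context examples for GPT-3? *DeeLIO*, 2022.
- S. Mukherjee et al. Experimental design for active transductive inference in large language models. arXiv:2404.08846, 2024.
- R. Mulayoff and T. Michaeli. On the minimal overcompleteness allowing universal sparse representation. *IEEE Trans. Inf. Theory* 65, 2019.
- E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. *FOCS*, 2011.
- M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 2008.
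- V. Singh et al. KITE: Kernelized and information theoretic exemplars for in-context learning. arXiv:2509.15676, 2025.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* 81, 1995.
- H. Tang, T. Peng and S.-L. Huang. On theoretical interpretations of concept-based in-context learning. arXiv:2509.20882, 2025.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16, 1971.

## A Proofs of Lemmas and Theorems

### A.1 Proof of Theorem 4.1

We use the following form of Talagrand's inequality (Talagrand, 1995; Ledoux, 2001, Chapter 4). Let $F$ be a function of independent variables $J=(J_s)$. Suppose that for every $J$ there are numbers $c_s(J)\ge0$ with $\sum_sc_s(J)^2\le c^2$ and
$$F(J')\le F(J)+\sum_{s:J'_s\ne J_s}c_s(J)\qquad\text{for all }J'.$$
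Then $\mathbb P(|F-\operatorname{med}F|\ge u)\le4e^{-u^2/(4c^2)}$.

Let $C_1$ be a large absolute constant, chosen below. For $0<\delta\le1$, call an index $i$ *representable* if some $w$ with $w_i=0$ satisfies
$$\|w\|_0\le(2+\eta)h,\qquad\|w\|^2\le72C_1^2\eta^{-3}\log B,\qquad\Big\|z_i-\sum_jw_jz_j\Big\|\le\delta.$$

**Lemma A.1.** *If no index of the family $z_1,\dots,z_{hB}$ is representable, then $\delta^2\le C_2\eta^{-4}B^{-2h/d}\log B$ for an absolute constant $C_2$.*

To deduce the theorem, take $\delta^2$ to be twice this bound. If $\delta>1$, use $w=0$. Otherwise, any $hB$ indices that are not representable in the whole family would form a subfamily contradicting the lemma.

*Proof of Lemma A.1.* Let $Z$ be the matrix with columns $z_i$. Split the indices into groups $I_1,\dots,I_h$ of size $B$, and draw $J_r$ uniformly from $I_r$, independently for each $r$. Put
$$t_0=C_1\eta^{-1}\sqrt{(\log B)/h}.$$

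**Case 1: $t_0>1$.** Here the packing argument of Füredi and Ruszinkó suffices. The $B^h$ possible sums $\sum_rz_{J_r}$ are more than $\delta$ apart. Otherwise some index would be representable with at most $2h-1$ weights $\pm1$, because $h<C_1^2\eta^{-2}\log B$.

The random sum has total variance at most $h$, so at least half of these points lie within $\sqrt{2h}$ of its mean. Comparing volumes gives
$$B^h/2\le(1+2\sqrt{2h}/\delta)^d\le(4\sqrt h/\delta)^d.$$
Hence $B^{2h/d}\le64h/\delta^2\le64C_1^2\eta^{-2}\delta^{-2}\log B$.

**Case 2: $t_0\le1$.** Set
$$t=\frac1{\lfloor1/t_0\rfloor}\in[t_0,2t_0],\qquad T=(1+\eta)h,\qquad\Lambda=\frac{2h}\delta,\qquad\tau^2=\frac{\eta^2\delta^2}{256d}.$$
Let $G\sim\mathcal N(0,\tau^2I_d)$ be independent of $J$. We show that $J$ can be decoded from
$$Y=t\sum_rz_{J_r}+G.$$
For $a\in\mathbb Z^{hB}$, let $\operatorname{cost}(a)=\|a\|_0+\frac\eta4\|a\|^2$, and define
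$$\phi_i(y)=\min\Big\{T,\ \min_{a\in\mathbb Z^{hB},\ a_i=0}\big[\operatorname{cost}(a)+\Lambda\|y-tZa\|\big]\Big\}.$$
The inner minimum is attained, and $\phi_i$ is $\Lambda$-Lipschitz. If $\phi_i(y)<T$, a minimizer satisfies
$$\|a\|_0<T,\qquad\|a\|^2\le8h/\eta,\qquad\|y-tZa\|\le\delta.\tag{3}$$
Changing one entry $a_j$ by $\pm1$ increases the cost by at most
$$\tfrac54+\tfrac\eta2|a_j|.\tag{4}$$
By (3) and (4), for every $y$ and every $j\ne i$,
$$\phi_i(y+tz_j)\le\phi_i(y)+3\sqrt h.\tag{5}$$
This is immediate when $\phi_i(y)=T$, and otherwise follows by using $a+e_j$.

Fix $r$ and $i\in I_r$. Let $v$ be the indicator vector of $\{J_s:s\ne r\}$, and put $V_r=tZv+G$.

*Step 1: the cost increases along $z_i$.* The choice $a=v$ gives $\phi_i(tZv)\le(1+\eta/4)h$.

On the other hand, $\phi_i(tZv+z_i)=T$. If not, take $a$ as in (3) and put $w=t(a-v)$. Then $w_i=0$, $\|w\|_0\le(2+\eta)h$, $\|z_i-Zw\|\le\delta$, and
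$$\|w\|^2\le18t^2h/\eta\le72C_1^2\eta^{-3}\log B.$$
This would make $i$ representable.

Since $\Lambda\,\mathbb E\|G\|\le\eta h/8$, it follows that
$$\mathbb E\phi_i(V_r+z_i)-\mathbb E\phi_i(V_r)\ge\eta h/2.$$
Divide $[0,1]$ into $1/t$ intervals of length $t$. For some deterministic $\theta_i\in\{0,t,\dots,1-t\}$,
$$\mathbb E\phi_i(V_r+\theta_iz_i+tz_i)-\mathbb E\phi_i(V_r+\theta_iz_i)\ge\frac{\eta ht}2\ge\frac{C_1}2\sqrt{h\log B}.\tag{6}$$

*Step 2: the cost is concentrated.* Fix $y_0\in\mathbb R^d$ and condition on $G$. Regard $F=\phi_i(V_r+y_0)$ as a function of $(J_s)_{s\ne r}$. If $F(J)=T$, take $c_s(J)=0$.

Otherwise let $a$ be a minimizer at $J$, and let $J'$ have indicator vector $v'$. The vector $a+v'-v$ has $i$-th entry zero, and its residual at $J'$ equals that of $a$ at $J$. By (4), Talagrand's condition holds with
$$c_s(J)=\tfrac52+\eta\max_{j\in I_s}|a_j|,\qquad\sum_sc_s(J)^2\le\tfrac{25}2h+2\eta^2\|a\|^2\le29h.$$
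The conditional median and mean of $F$ therefore differ by $O(\sqrt h)$. The conditional mean is a $\Lambda$-Lipschitz function of $G$, and $\Lambda^2\tau^2\le h$ because $h\le d$. Combining Talagrand's inequality with Gaussian concentration gives
$$\mathbb P\big(|\phi_i(V_r+y_0)-\mathbb E\phi_i(V_r+y_0)|\ge u\big)\le C_0e^{-u^2/(C_0h)},\tag{7}$$
where $C_0$ is absolute and does not depend on $C_1$.

*Step 3: decoding.* For $i\in I_r$, define the score
$$\psi_i(y)=\phi_i(y+\theta_iz_i)-\mathbb E\phi_i(V_r+\theta_iz_i).$$
Estimate $J_r$ by an index in $I_r$ that maximizes $\psi_i(Y)$.

Given $J_r=j$, we have $Y=V_r+tz_j$, and the law of $V_r$ is unchanged. By (6), the score of $j$ has mean at least $\frac{C_1}2\sqrt{h\log B}$. By (5), every other score has mean at most $3\sqrt h$. Apply (7) to all $B$ scores with $u=\frac{C_1}8\sqrt{h\log B}$. For large enough $C_1$, the error probability is at most
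$$C_0B^{1-C_1^2/(64C_0)}\le1/B.$$

*Step 4: capacity.* Fano's inequality gives $H(J_r\mid Y)\le\log2+(\log B)/B\le2$. Thus $I(J;Y)\ge h(\log B-2)$.

The signal $t\sum_rz_{J_r}$ has total variance at most $ht^2$. The Gaussian capacity bound gives
$$h(\log B-2)\le\frac d2\log\Big(1+\frac{ht^2}{d\tau^2}\Big)\le\frac d2\log\Big(1+\frac{1024C_1^2\log B}{\eta^4\delta^2}\Big).$$
Exponentiating and using $h\le d$ proves the lemma. ∎

### A.2 Proof of Theorem 4.2

Let $\Pi=I_M-\mathbf 1\mathbf 1^\top/M$. The following lemma converts geometric approximations into one rule that works for all concepts.

**Lemma A.2.** *Suppose that for all $z_0,\dots,z_N\in\mathbb R^{K\times M}$ with zero row sums and $\|z_i\|_F\le1$, we are given an array $(\mathbf L_{ij})$ of $M\times M$ matrices. Suppose that $\mathbf L_{ii}=0$, that each row of the array has at most $n$ nonzero matrices, and that*
$$\frac1{N+1}\sum_i\Big\|z_i-\sum_jz_j\mathbf L_{ij}^\top\Big\|_F^2<\rho.\tag{8}$$
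*Then some linear rule has mean squared bias at most $\rho$ for every admissible concept. The rule draws one of the given arrays and outputs $\hat p=\mathbf 1/M+\sum_j\mathbf L_{ij}\Pi e_{y_j}$, where $i$ is the position of the query after sorting the inputs.*

*Proof.* Sort the $N+1$ inputs by a fixed order on $\mathcal X$, breaking ties at random, and index them in this order. By exchangeability, the position of the query is uniform given the sorted list.

Let $\mathcal A$ be the set of $\alpha$ in the joint column span of the $f(x_i)$ for which every $f(x_i)^\top\alpha$ is a probability vector. This set is compact. It contains the projection of every admissible concept onto that span, and the projection leaves all $p(x_i)$ unchanged.

For a probability measure $\pi$ on $\mathcal A$, put $W=\mathbb E_\pi\alpha\alpha^\top$ and $z_i=W^{1/2}f(x_i)\Pi$. These matrices have zero row sums, and $\|z_i\|_F^2=\mathbb E_\pi\|\Pi f(x_i)^\top\alpha\|^2\le1$. The left side of (8) is exactly the squared bias, averaged over $\pi$ and the position of the query.

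Thus every $\pi$ admits an array with average squared bias below $\rho$. The measures $\pi$ form a weakly compact convex set, and the payoff of each array is continuous and affine in $\pi$. By the minimax theorem (Fan, 1953), some finite mixture of arrays has squared bias below $\rho$ for every $\alpha\in\mathcal A$, averaged over the position. Choose this mixture as a function of the sorted list. ∎

Matrices with zero row sums form a space of dimension $d=(M-1)K$. Apply Theorem 4.1 in this space. Take $\mathbf L_{ij}=w_{ij}I_M$, with zero weights for exceptional indices. Then (8) holds with
$$\rho=C\eta^{-4}B^{-2h/d}\log B+hB/N.$$
By conditional independence of the labels, the variance is
$$\sum_jw_{ij}^2\big(1-\|p(x_j)\|^2\big)\le C\eta^{-4}\sigma^2\log B.$$
Adding squared bias and variance proves the theorem. ∎

### A.3 Construction of the Hard Embedding

Put $m=M-1$. Constants in this subsection may depend on $M$, $\kappa$ and the fixed parameters $\eta,\gamma$ below.

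Identify the range of $\Pi$ isometrically with $\mathbb R^m$, and let $\xi(y)=\sqrt M\,\Pi e_y$. Then $\|\xi(y)\|^2=m$. For uniform $y$, the vector $\xi(y)$ has mean zero and covariance $I_m$.

We will assign a word $u(x)\in[M]^{K-1}$ to each input and use the normalized embedding
$$f_k(x,y)=\sqrt{M/m}\,\big(\mathbb 1[u_k(x)=y]-1/M\big)\quad(k<K),\qquad f_K=1/\sqrt M.\tag{9}$$
For each $k<K$, the deterministic labeling $y=u_k(x)$ is admissible, because $\mathbb 1[u_k(x)=y]=\sqrt{m/M}\,f_k+f_K/\sqrt M$.

Fix a prime $p_0\equiv1\pmod M$.

**Lemma A.3.** *Let $K$ be large, let $Q\ge\sqrt K$ be a power of $p_0$, and let $|\mathcal X|\le K^{\kappa+1}$. There are words $(u_k(x))_{k\le Q}$ such that, for $k$ uniform in $[Q]$ and all $x,x'\in\mathcal X$,*
$$\big\|\operatorname{Cov}\big(\xi(u_k(x)),\xi(u_k(x'))\big)-\mathbb 1[x=x']I_m\big\|_{\rm op}\le\mu:=C/\sqrt Q.$$

*Proof.* Let $\chi$ be a multiplicative character of $\mathbb F_Q$ of order $M$. Weil's bound states that $|\sum_{k\in\mathbb F_Q}\chi(F(k))|\le(s-1)\sqrt Q$ whenever $F$ is monic, is not an $M$-th power, and has $s$ distinct roots in its splitting field (Lidl & Niederreiter, 1997, Theorem 5.41).

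Put $a=2\lceil\kappa\rceil+4$. There are at least $Q^a/(2a)\ge K^{\kappa+1}$ monic irreducible polynomials of degree $a$, and none has a root in $\mathbb F_Q$. Give each input its own polynomial $g_x$. Identifying $[Q]$ with $\mathbb F_Q$, define $u_k(x)$ by $\chi(g_x(k))=e^{2\pi\mathrm i\,u_k(x)/M}$.

For $x\ne x'$, apply Weil's bound to $g_x^eg_{x'}^{e'}$, where $0\le e,e'<M$ are not both zero. Every nontrivial Fourier coefficient of the law of $(u_k(x),u_k(x'))$ has modulus at most $2a/\sqrt Q$. Each pair of labels therefore has probability within $2a/\sqrt Q$ of $M^{-2}$. The marginals are then within $O(1/\sqrt Q)$ of uniform, and the covariance bounds follow. ∎

Now work in the regime (2). Let $|\mathcal X|=\lceil N\ell\rceil$, and let $Q$ be the largest power of $p_0$ not exceeding $K/\log\ell$. Take the first $Q$ letters of each word from Lemma A.3. There remain $D=K-1-Q=(1-o(1))K$ letters.

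**Proposition A.4.** *Fix $\eta,\gamma\in(0,1)$ and put $n=\lfloor(1-\eta)mK\omega/(2\ell)\rfloor$. For large $K$, the remaining letters can be chosen with the following property. For distinct $x_0,\dots,x_n\in\mathcal X$, any $b\in\mathbb R^m$, and any $m\times m$ matrices $U_0=-I,U_1,\dots,U_n$, the vectors*
$$E_k=b+\sum_{j=0}^nU_j\,\xi(u_k(x_j))$$
*do not satisfy both*
$$X_1:=\frac1Q\sum_{k\le Q}\|E_k\|^2\le1-\gamma\qquad\text{and}\qquad X_2:=\frac1D\sum_{Q<k<K}\|E_k\|^2\le\frac\epsilon\gamma.\tag{10}$$

The proof uses two lemmas. Put $\Delta=\gamma/(3\mu)$, so that $\Delta^2\asymp K/\log\ell$. Call $(U_j)$ *spread* if, for every unit vector $c\in\mathbb R^m$, the numbers $a_j=\|U_j^\top c\|$ satisfy
$$a_*:=\max_ja_j\ge1,\qquad\sum_ja_j\ge\Delta a_*.$$

**Lemma A.5.** *For large $K$, if $X_1\le1-\gamma$, then $(U_j)$ is spread.*

*Proof.* We have $a_*\ge a_0=1$. Let $j$ attain the maximum, and let $k$ be uniform in $[Q]$. By Lemma A.3, the covariance of $\langle c,E_k\rangle$ with $\langle U_j^\top c,\xi(u_k(x_j))\rangle/a_*$ is at least $a_*-\mu\sum_ia_i$. By Cauchy–Schwarz, it is at most $\sqrt{(1-\gamma)(1+\mu)}\le1-\gamma/3$. Since $a_*\ge1$, we get $\mu\sum_ia_i\ge\gamma a_*/3$. ∎

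**Lemma A.6.** *Let $r=\sqrt{\epsilon\log\ell}$. For large $K$, if $(U_j)$ is spread and $y_0,\dots,y_n$ are independent and uniform in $[M]$, then for every $b$,*
$$\mathbb P\Big(\Big\|b+\sum_jU_j\xi(y_j)\Big\|_\infty\le r\Big)\le q:=C(\omega^3e^{-\omega})^{m/2}.$$

*Proof.* For an index set $T$, let $V_T=\sum_{j\notin T}U_jU_j^\top$. If $|T|\le\Delta/2$, then $\sum_{j\notin T}a_j\ge\Delta a_*/2$ for every unit vector $c$. Hence $c^\top V_Tc\ge\Delta^2a_*^2/(4(n+1))$. Also $c^\top V_\emptyset c\le(n+1)a_*^2$. Since $\Delta\ge2$ and $n+1\le K$,
$$V_T\succeq\frac{\Delta^2}{4(n+1)}I,\qquad V_T\succeq K^{-2}V_\emptyset.\tag{11}$$

Let $\theta=8m(\log K)/\Delta$. Starting from $T=\emptyset$, add an index $j\notin T$ whenever $\|V_T^{-1/2}U_j\|_{\rm op}^2>\theta$. Each addition multiplies $\det V_T$ by at most $1-\theta$. After $\lfloor\Delta/2\rfloor>\Delta/4$ additions we would have $\det V_T<K^{-2m}\det V_\emptyset$, contradicting (11). So the process stops with $|T|\le\Delta/2$.

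Condition on $(y_j)_{j\in T}$. For $j\notin T$, the vectors $Y_j=V_T^{-1/2}U_j\xi(y_j)$ are independent and centered, and their covariances sum to $I$. They satisfy $\|Y_j\|\le\sqrt{m\theta}$, so $\sum_j\mathbb E\|Y_j\|^3\le m\sqrt{m\theta}$.

For such vectors, the theorem of Bentkus (2005) states that the probabilities of any convex set under $\sum_jY_j$ and under $\mathcal N(0,I_m)$ differ by at most $Cm^{1/4}\sum_j\mathbb E\|Y_j\|^3$. Our event places $\sum_jY_j$ in a convex set of volume $(2r)^m(\det V_T)^{-1/2}$. By (11), its probability is at most
$$C(r^2n/\Delta^2)^{m/2}+C\sqrt\theta.$$
Finally, $r^2n/\Delta^2=O(\epsilon\omega(\log\ell)^2/\ell)=O(\omega^3e^{-\omega})$. Also $\sqrt\theta=K^{-1/4+o(1)}\le e^{-m\omega}$, because $\omega=o(\log K)$. ∎

*Proof of Proposition A.4.* Choose all remaining letters independently and uniformly. Fix distinct $x_0,\dots,x_n$. The $D$ columns $(u_k(x_0),\dots,u_k(x_n))$ with $k>Q$ are independent uniform points of $[M]^{n+1}$.

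Let $\mathcal H$ be the family of subsets of $[M]^{n+1}$ defined by the events in Lemma A.6, over all $b$ and all spread $(U_j)$. Each has measure at most $q$. If (10) holds, then Lemma A.5 and Markov's inequality show that some member of $\mathcal H$ contains at least
$$D'=\Big\lceil D\Big(1-\frac1{\gamma\log\ell}\Big)\Big\rceil=(1-o(1))K$$
of the columns. Let $\mathcal E$ be the event that such a member exists.

Draw $\lceil D/q\rceil$ further independent columns, and let $D_+$ be the total number. On $\mathcal E$, fix a witnessing set. With conditional probability at least $1/2$, it contains at most $4D$ new columns, and hence at most $5D$ columns in total.

Each member of $\mathcal H$ is an intersection of $2m$ halfspaces in the variables $(\xi(y_j))_j\in\mathbb R^{m(n+1)}$. Halfspaces in this space have VC dimension $v=m(n+1)+1$. By Sauer's lemma, the number of subsets that $\mathcal H$ cuts out of the $D_+$ columns is at most
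$$(eD_+/v)^{2mv}=e^{O(n\omega)}=e^{o(K\omega)}.$$
Here we used $\log(1/q)=O(\omega)$, $K/n=O(\ell)$ and $n=o(K)$.

Permuting all columns at random leaves their law unchanged. For a subset of at most $5D$ columns, the probability that $D'$ specified positions all receive columns from it is at most $(5D/D_+)^{D'}\le(5q)^{D'}$. There are at most $2^D$ choices of these positions among the first $D$. Therefore
$$\mathbb P(\mathcal E)\le2e^{o(K\omega)}2^D(5q)^{D'}=\exp\big(-(m/2-o(1))K\omega\big).$$

The number of choices of $x_0$ and $\{x_1,\dots,x_n\}$ is at most
$$|\mathcal X|\,(e|\mathcal X|/n)^n=e^{(1+o(1))n\ell}\le\exp\big((1-\eta+o(1))mK\omega/2\big).$$
The union bound over these choices tends to zero. ∎

### A.4 Proof of Theorem 4.3

**Upper bound.** Fix $\eta\in(0,1]$. Apply Theorem 4.2 with
$$d=mK,\qquad B=\Big\lfloor\frac{\epsilon N}{2d}\Big\rfloor,\qquad h=\Big\lceil\frac{(1+\eta)d\omega}{2\ell}\Big\rceil.$$
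Then $\log B=(1-o(1))\ell$, $h\to\infty$ and $h=o(d)$. Consequently $hB/N\le\epsilon/2$, $\sigma^2\log B=o(\epsilon)$, and
$$B^{-2h/d}\log B\le\ell e^{-(1+\eta-o(1))\omega}=o(\epsilon).$$
So $\lceil(2+\eta)h\rceil$ demonstrations suffice for large $K$. Now let $\eta\to0$.

**Lower bound.** Fix $\eta\in(0,1)$, and choose $\gamma>0$ with $M\epsilon_0/(1-\gamma)+M\gamma<1$. Use the embedding (9), with the words and the value of $n$ from Proposition A.4. Draw the inputs independently and uniformly from $\mathcal X$. The query occurs in the pool with probability at most $1/\ell$.

Consider a linear rule with $n$ demonstrations. Under the labeling $y=u_k(x)$, its projected error is
$$E_k=\sqrt M\,\Pi(\hat p-e_{y_0})=b'+\sum_{j\in S}U_j\xi(u_k(x_j))-\xi(u_k(x_0)).$$
The quantities $S,b',U_j$ do not depend on $k$, because they are chosen before any label is read.

Suppose that the risk is at most $\epsilon$ for every $k$. Then the averages $X_1,X_2$ in (10) have expectation at most $M\epsilon$. By Markov's inequality, with probability at least
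$$1-\frac{M\epsilon_0}{1-\gamma}-M\gamma-\frac1\ell>0,$$
both inequalities in (10) hold and the query is absent from the pool. Merge repeated demonstrations, and pad to $n$ distinct inputs using zero matrices. This contradicts Proposition A.4.

Thus $n_\sigma^*(\epsilon)>n$, since the argument remains valid with $\epsilon$ in the risk assumption replaced by a slightly larger value. Let $\eta\to0$. ∎

### A.5 Proofs of Theorem 4.4 and Corollary 4.5

Condition on the inputs and on the internal randomness of the algorithm. Each revealed label is a linear functional of $\alpha$, chosen using earlier labels. By induction, after a set $S$ has been revealed, the posterior of $\alpha$ is Gaussian. Its covariance is the projection onto $\operatorname{span}\{x_j:j\in S\}^\perp$. The optimal risk is therefore
$$\mathbb E\min_{|S|\le n}\operatorname{dist}^2\big(x_0,\operatorname{span}\{x_j:j\in S\}\big),\tag{12}$$
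and least squares on a minimizing set attains it.

By Theorem 4.1 and exchangeability, (12) is at most $C\eta^{-4}B^{-2h/K}\log B+hB/N$ when $n\ge(2+\eta)h$. The parameters of Appendix A.4, with $d=K$, give the upper bound.

For the lower bound, apply Proposition A.4 with $M=2$, so that $\xi=\pm1$. Choose $\gamma\in(0,1/2)$ with $(1-2\gamma)(1-\gamma)>\epsilon_0$. Map each $x\in\mathcal X$ to the unit vector with coordinates
$$z_k(x)=\begin{cases}\sqrt{(1-2\gamma)/Q}\ \xi(u_k(x)),&k\le Q,\\ \sqrt{2\gamma/D}\ \xi(u_k(x)),&Q<k<K,\\0,&k=K.\end{cases}$$
For distinct inputs and any weights, the proposition gives
$$\Big\|z(x_0)-\sum_{j=1}^nw_jz(x_j)\Big\|^2=(1-2\gamma)X_1+2\gamma X_2\ge\min\{(1-2\gamma)(1-\gamma),\,2\epsilon\}.\tag{13}$$
Under uniform sampling, (12) is at least $1-1/\ell$ times the right side. This exceeds $\epsilon$ for large $K$, which proves Theorem 4.4.

For the upper bound in Corollary 4.5, apply Theorem 4.1 with $h=\lfloor n/(2+\eta)\rfloor$ and $B=\lceil k^{(1+\eta)k}\rceil$. Then
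$$B^{-2h/d}\log B=k^{-\eta/(2+\eta)+o(1)}\to0,$$
so $\nu(d,n)<hB$.

For the lower bound, take $K=d$, $\epsilon=\epsilon_0=\delta^2$ and $N=\lceil d\,k^{(1/2-\eta)k}\rceil$, with $0<\eta<1/2$. The regime (2) holds, and $\omega=(1+o(1))\log k$. The sparsity in Proposition A.4 is thus
$$\frac{1-\eta+o(1)}{1-2\eta}\cdot\frac dk\ge\frac dk.$$
By (13), $\nu(d,d/k)\ge N$. Let $\eta\to0$ in both bounds. ∎

### A.6 Proof of Theorem 4.6

Let $Q$ be the largest power of $p_0$ below $K$, so that $\mu^2\asymp1/K$. Take $|\mathcal X|=2N$ words from Lemma A.3 and complete them arbitrarily. Use the embedding (9) with i.i.d. uniform inputs.

Put $\vartheta=1-\sigma^2/2$. For each $k\le Q$, the concept
$$p(x)=\vartheta e_{u_k(x)}+(1-\vartheta)\mathbf 1/M$$
is admissible, since $1-\|p(x)\|^2\le1-\vartheta^2\le\sigma^2$. Under this concept, $\xi(y)$ has conditional mean $\vartheta\xi(u_k(x))$ and conditional covariance at least $(\sigma^2/2)I$.

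With probability at least $1/2$, the query is absent from the pool. Condition on such inputs and on the choices of the rule. Write $\sqrt M\,\Pi\hat p=b'+\sum_{j\in S}U_j\xi(y_j)$. Fix a unit vector $c\in\mathbb R^m$, and put $a_j=\|U_j^\top c\|$.

If $\sum_ja_j\ge1/(4\mu)$, then for every $k$ the variance in direction $c$ is at least
$$\frac{\sigma^2}2\sum_ja_j^2\ge\frac{\sigma^2}{32\mu^2n}.$$

Otherwise, let $k$ be uniform in $[Q]$. By Lemma A.3, the bias in direction $c$ has covariance at least $\vartheta(1-\mu-1/4)\ge1/4$ with $-\langle c,\xi(u_k(x_0))\rangle$, once $\mu\le1/4$. Its mean square is then at least $1/20$.

In both cases, the conditional risk averaged over $k$ is at least
$$\frac1M\min\Big\{\frac1{20},\frac{\sigma^2}{32\mu^2n}\Big\}.$$
Taking expectations proves the theorem. ∎

### A.7 Proof of Theorem 4.7

There is no variance when $\sigma=0$, so it suffices to verify (8) with $\rho=\epsilon$. Put
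$$s=\Big\lceil\sqrt{\ell/\log\ell}\Big\rceil,\qquad B=\Big\lfloor\sqrt{N/K}\Big\rfloor,\qquad h=\Big\lceil\frac{3Ks\log\ell}\ell\Big\rceil,\qquad n'=\Big\lceil\frac{4K}{s\epsilon}\Big\rceil.$$
Let $O_i\in\mathbb R^{M\times s}$ contain the top $s$ right singular vectors of $z_i$, padded with zero columns if $s>M$. Write
$$z_i=z_iO_iO_i^\top+g_i,\qquad g_i=z_i(I-O_iO_i^\top).$$
Since $\|z_i\|_F\le1$, we have $\|g_i\|_{\rm op}^2\le\lambda:=1/s$.

**The leading part.** Apply Theorem 4.1 to the matrices $z_iO_i$, with $d=Ks$ and $\eta=1$. This approximates $z_iO_iO_i^\top$ by $\sum_jw_{ij}z_jO_jO_i^\top$, using at most $3h$ indices. The average squared error is at most $CB^{-2h/(Ks)}\log B+hB/N=o(1)$.

**The remainder.** Take any set $T$ of $n'+1$ indices. Put $\Sigma=\sum_{j\in T}g_jg_j^\top$ and $\Sigma_i=\Sigma-g_ig_i^\top$ for $i\in T$. Let $P_i$ be the projection onto the range of $\Sigma_i$. Since $\Sigma+\lambda I\preceq2(\Sigma_i+\lambda I)$,
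$$I-P_i\preceq\lambda(\Sigma_i+\lambda I)^{-1}\preceq2\lambda(\Sigma+\lambda I)^{-1}.$$
Hence $\sum_{i\in T}\|(I-P_i)g_i\|_F^2\le2\lambda K$. Averaging over $T$ shows that each $i$ can be given $n'$ other indices so that the average squared error is at most $2\lambda K/n'\le\epsilon/2$.

Both approximations have the form $\sum_{j\ne i}z_j\mathbf L_{ij}^\top$. Their errors have orthogonal row spaces, so the squared errors add. Thus (8) holds for large $K$, with
$$n=3h+n'=O\big(K\sqrt{(\log\ell)/\ell}\big).$$
None of the parameters depends on $M$. ∎

## B Proofs of Properties

### B.1 Optimality of Span-Based Selection for CB-ICL

**Proposition B.1.** *Let the concept be drawn, independently of the inputs, from a prior on deterministic concepts with finite $W=\mathbb E\alpha\alpha^\top$. Put $g=W^{1/2}f$, and let $P_S$ be the projection onto the column span of $g_S$. For $n\ge1$, choose $S$ to minimize $\|(I-P_S)g(x_0)\|_F$ subject to $|S|\le n$, and apply (1) with $g$ in place of $f$. This rule has the least prior-averaged risk among all linear rules. In particular, that risk satisfies the bound of Theorem 4.2 with $\sigma=0$.*

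*Proof.* We may assume that $S$ is nonempty. Since $\mathbf 1^\top e_y=1$, the offset of a linear rule can be absorbed into its matrices. Its prediction is then $\mathbf L\mathbf y$, where $\mathbf y=f_S^\top\alpha$ stacks the one-hot labels. The prior-averaged loss is
$$\|g(x_0)-g_S\mathbf L^\top\|_F^2.$$
This is minimized by $\mathbf L^\top=g_S^\dagger g(x_0)$, with value $\|(I-P_S)g(x_0)\|_F^2$. The resulting prediction is $g(x_0)^\top(g_Sg_S^\top)^\dagger g_S\mathbf y$, which is (1) for the embedding $g$. Minimizing over $S$ completes the proof. ∎
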